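# Optimal Width of Shallow Laplacian Eigenfunction-Based Neural Operators for Pointwise Reaction Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian Eigenfunction-Based Neural Operator (LE-NO) of Wang and Hao learns the reaction term of a reaction–diffusion equation from $P$ spectral coefficients. Its approximation theorem calls for a width that is more than exponential in $P$. We determine how far this can be improved for pointwise reactions $u\mapsto f(u)$ and networks with one hidden ReLU layer. Consider $r$ species on a bounded Lipschitz domain in $\mathbb R^d$, with states in a Hölder ball of order $k\ge1$ and reactions in a Hölder ball of order $s\ge1$. The optimal worst-case $L^2$ error with $m$ neurons is comparable to the spectral truncation error plus

$$m^{-\min\{k/d,\ s/(d+r),\ 2\}},$$

up to logarithmic factors. These factors are absent outside an explicit set of borderline parameters. The lower bound holds for arbitrary weights and arbitrary linear encoders and decoders. For one explicit reaction, the bound $m^{-s/(d+r)}$ also holds for the root mean square error under Gaussian initial data.

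## 1. Introduction

In many reaction–diffusion models the diffusion is understood, while the reaction must be inferred from data. Neural operators [2,3] can represent the reaction without a library of candidate formulas. Their cost depends on how many neurons a given accuracy requires.

Wang and Hao [1] introduced LE-NO for this task. It applies a network to the first $P$ Laplacian coefficients of the state and returns the coefficients of the reaction. For Lipschitz operators on compact sets of $H^k$ functions, their Theorem 3.1 gives the error bound

$$CP^{-k/d}+C(\log m)^{\frac12+P}\,m^{-\frac1P\frac{P+2}{P+4}}$$

at width $m$. This leads them to widths $e^{P^\alpha}$ with $\alpha>2$. Exponential growth cannot be avoided for general Lipschitz operators [4]. However, the KPP–Fisher, Allen–Cahn and Gray–Scott reactions tested in [1] act pointwise, and the theorem does not use this structure.

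Deep architectures that emulate numerical schemes do use it, and achieve polynomial bounds for solution operators [5–8]. In Schaeffer's analysis [8], the size of the network without weight sharing is bounded by the cost of the discretization times the cost of the nonlinear law. The lower bounds there treat the two costs separately. Liu and Shen [9] bound parameter counts for nonlinear maps composed with linear ones, with matching bounds when the linear factors have fixed finite dimension. To our knowledge, the optimal width of a shallow neural operator for a pointwise reaction has not been determined.

In this paper we show that, on Hölder balls of states and reactions, the optimal ReLU approximation exponent is

$$\rho=\min\Big\{\frac kd,\ \frac s{d+r},\ 2\Big\}.\tag{1.1}$$

Two of these obstructions are familiar. The first comes from linear reconstruction of the output [10], and the third from piecewise linearity [13]. Our construction shows that the three costs need only be added, whereas collocation multiplies the number of grid points by the cost of approximating $f$.

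The main contribution is the middle obstruction. At accuracy $\varepsilon$, a $C^s$ reaction is described by about $\varepsilon^{-r/s}$ numbers, and its outputs on smooth states occupy about $\varepsilon^{-d/s}$ dimensions. Counting parameters or dimensions detects only the larger of these quantities. We prove that a shallow ReLU operator needs their **product**, even though the same $f$ acts at every point and the values of a smooth state are strongly correlated.

Several of our tools have earlier sources. The upper bound uses ridge decompositions in the spirit of Petrushev [11] (see also [12]) and stratified sampling of neurons [14]. The lower bound uses the homogenization of ReLU networks [15] and the classical annihilation of ridge functions by differential operators [16]. Fourier concentration of ridge functions underlies the work of Eldan and Shamir [17], and lower bounds without weight restrictions are known for radial targets [18]. Here we turn the differential operator into a bounded Fourier multiplier with compactly supported kernel, and apply it at all spatial points simultaneously.

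## 2. Problem Statement

We consider

$$u_t-D\Delta u=f(u)\quad\text{in }\Omega\times(0,T],\qquad f:\mathbb R^r\to\mathbb R^r,$$

on a bounded connected Lipschitz domain, scaled so that $\Omega\subset(0,1)^d$. The goal is to approximate the operator $u\mapsto f(u)$ in $L^2=L^2(\Omega;\mathbb R^r)$.

For real $k\ge1$, the space $C^k(\mathbb R^d)$ consists of functions with bounded derivatives up to order $\lceil k\rceil-1$, the highest being Hölder continuous with exponent $k+1-\lceil k\rceil$. In particular, $C^1$ means bounded and Lipschitz. The space $C^k(\Omega)$ consists of restrictions and carries the quotient norm. Fix $k,s\ge1$ and any set of states $K$ with

$$K_0:=\{u\in C_c^\infty(\Omega;\mathbb R^r):\|u\|_{C^k}\le1\}\ \subset\ K\ \subset\ \{u:\|u\|_{C^k(\Omega)}\le1\}.$$

Thus any homogeneous boundary conditions may be imposed on $K$. Only the values of $f$ on the unit ball matter on $K$, so polynomial reactions are covered after a cutoff and a normalization.

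Constants $c,C>0$ may depend on $d,r,k,s,\Omega$. They never depend on $P$, $m$ or the network weights.

## 3. Methodology and Main Results

This section defines the network classes and states the results. Proofs are given in the appendices.

### 3.1. Neural Operator Framework

Let $\sigma(t)=\max\{t,0\}$. We write $\Sigma_m$ for the set of operators

$$\mathcal N(u)=\sum_{j=1}^m\sigma(\ell_j(u))\,\psi_j,\tag{3.1}$$

where the $\ell_j$ are continuous affine functionals on $L^2$ and $\psi_j\in L^2$. No bound is placed on their norms.

### 3.2. Laplacian Eigenfunctions

Let $(\lambda_i,\phi_i)$ be the Dirichlet or Neumann eigenpairs of $-\Delta$. Let $\Pi_P$ be the componentwise orthogonal projection onto $V_P=\operatorname{span}\{\phi_1,\dots,\phi_P\}$. The shallow LE-NOs form the subset $\Sigma_{P,m}\subset\Sigma_m$ defined by $\ell_j=\ell_j\circ\Pi_P$ and $\psi_j=\Pi_P\psi_j$. Here $m$ counts all hidden neurons, which the outputs share, as in the implementation of [1]. Define

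$$E_{P,m}(f)=\inf_{\mathcal N\in\Sigma_{P,m}}\sup_{u\in K}\|\mathcal N(u)-f(u)\|_{L^2},\qquad \delta_P(f)=\sup_{u\in K}\|(I-\Pi_P)f(u)\|_{L^2}.$$

Clearly $E_{P,m}(f)\ge\delta_P(f)$. By compactness, $\delta_P(f)\to0$ uniformly over $\|f\|_{C^s}\le1$, at a rate that depends on boundary compatibility.

### 3.3. Theoretical Analysis

**Theorem 3.1 (operator approximation error).** *Let $\|f\|_{C^s}\le1$ and $P,m\ge1$. There is $\mathcal N\in\Sigma_{P,m}$ such that*

$$\sup_{\|u\|_{C^k(\Omega)}\le1}\|\mathcal N(u)-\Pi_Pf(u)\|_{L^2}\le C\big(P^{-k/d}+L_m\,m^{-\rho}\big),$$

*where $\rho$ is given by (1.1) and $L_m=\log^7(m+2)$. One may take $L_m=1$ in each of the following cases:*

- *(a) $k/d<\min\{s/(d+r),2\}$;*
- *(b) $s/(d+r)<\min\{k/d,2\}$;*
- *(c) $k>2d$ and $s>2(d+r)+(r-1)/2$.*

For scalar equations, these cases cover all parameters for which the minimum in (1.1) is attained only once.

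**Theorem 3.2 (width lower bounds).**

*(i) For every $m\ge1$ there is a smooth $f$, with $\|f\|_{C^s}\le1$ and $f(0)=0$, such that every $\mathcal N\in\Sigma_m$ satisfies*

$$\sup_{u\in K_0}\|\mathcal N(u)-f(u)\|_{L^2}\ge c\,m^{-s/(d+r)}.$$

*(ii) Let $f$ be smooth and not affine in any neighborhood of $0$. Then $\delta_P(f)\ge c_fP^{-k/d}$, and every $\mathcal N\in\Sigma_m$ satisfies*

$$\sup_{u\in K_0}\|\mathcal N(u)-f(u)\|_{L^2}\ge c_f\,m^{-\min\{k/d,2\}}.$$

Combining these theorems, with (ii) applied to a quadratic reaction, gives the optimal rate.

**Corollary 3.3 (optimal rate).** *Let $\delta_P=\sup_{\|f\|_{C^s}\le1}\delta_P(f)$. For all $P,m\ge1$,*

$$c\,(\delta_P+m^{-\rho})\le\sup_{\|f\|_{C^s}\le1}E_{P,m}(f)\le C\,(\delta_P+L_m\,m^{-\rho}).$$

**Remark 3.1 (width needed for the spectral rate).** Let $s=k$ be an integer, let $K=K_0$, and consider the reactions with $\|f\|_{C^k}\le1$ and $f(0)=0$. Then $f(u)$ is bounded in $H_0^k$, so $\delta_P(f)\le CP^{-k/d}$, as in [1]. By Theorems 3.1 and 3.2, the width that is necessary and sufficient for error $O(P^{-k/d})$ on this class is

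$$m\asymp P^{\max\{1+r/d,\ k/(2d)\}}.$$

This holds up to logarithms in general, and without them when $k<2(d+r)$. For a scalar equation in one dimension with $k\le3$, the width $e^{P^\alpha}$ can therefore be reduced to order $P^2$ and no further.

The middle obstruction needs neither a reaction that changes with $m$ nor a worst-case state. Let $e_1$ be the first coordinate vector and set

$$p(u)=u_1+u_2^2+\dots+u_r^2,\qquad f_s(u)=e_1\sum_{j\ge0}2^{-js}\cos\big(2^jp(u)\big).\tag{3.2}$$

The function $f_s$ is bounded, and it is locally $C^s$ when $s$ is not an integer. For $r=1$ it is a Weierstrass function.

**Theorem 3.4 (a fixed reaction and random states).** *For every $m\ge1$ and $\mathcal N\in\Sigma_m$, the bound of Theorem 3.2(i) holds with $f=f_s$. Moreover, let $u=\sum_i\gamma_ig_i\phi_i$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^r$, all $\gamma_i>0$, and $\sum\gamma_i^2<\infty$. Then*

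$$\big(\mathbb E\|\mathcal N(u)-f_s(u)\|_{L^2}^2\big)^{1/2}\ge c_\gamma\,m^{-s/(d+r)}.$$

**Remark 3.2.** This includes the covariance $49(-\Delta+7I)^{-2.5}$ used for the initial data of [1] in dimensions one and two.

**Remark 3.3.** The lower bounds on $K_0$ use only that the $\ell_j$ are affine. They therefore apply to DeepONets with point sensors, a shallow ReLU branch network and any trunk network. The bounds of order $m^{-s/(d+r)}$ also remain valid if an arbitrary affine operator is added to (3.1).

## 4. Examples

### 4.1. Example 1: KPP–Fisher and Allen–Cahn Equations

For $f(u)=u(1-u)$ or $f(u)=u-u^3$, we may take $s$ arbitrarily large. Theorems 3.1 and 3.2(ii) give, for each of these reactions,

$$E_{P,m}(f)\asymp\delta_P(f)+m^{-\min\{k/d,2\}}\qquad(k\ne2d).\tag{4.1}$$

The same holds up to logarithms at $k=2d$. For comparison, interpolating at $\varepsilon^{-d/k}$ nodes and approximating $f$ by a linear spline at each node costs $\varepsilon^{-d/k-1/2}$ neurons. When $d=1$ and $k=2$, this gives the exponent $1$, while the optimal exponent is $2$.

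### 4.2. Example 2: Gray–Scott Equations

The Gray–Scott reaction is a cubic polynomial in $r=2$ species, so (4.1) holds again. In contrast, for Lipschitz reactions of two species in the plane, the worst-case network term has exact order $m^{-1/4}$ for every $k\ge1$. Smoother states do not improve it.

### 4.3. Example 3: The Effect of Depth

Take $f=f_s$ with noninteger $s=k>1$, and leave $P$ unrestricted. A shallow LE-NO needs at least $c\,\varepsilon^{-(d+r)/k}$ neurons for error $\varepsilon$ on $K$. A deep one needs only $\varepsilon^{-d/k}$ times a power of $\log(1/\varepsilon)$.

Indeed, $f(u)$ is bounded in $C^k$, so it suffices to evaluate it at $O(\varepsilon^{-d/k})$ nodes, where Lemma A.5 supplies the values of $u$. A Taylor polynomial and the identity $\cos2t=2\cos^2t-1$ evaluate (3.2) with $O(\log(1/\varepsilon))$ arithmetic operations. ReLU networks emulate each product at logarithmic cost [19, Proposition 3].

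## 5. Discussion and Conclusion

For pointwise reactions on Hölder balls, the width in the LE-NO approximation theorem can be made polynomial, with optimal exponent (1.1). No other linear encoder or decoder improves this exponent, so the Laplacian basis affects the result only through $\delta_P$. For rough reactions, a shallow operator pays for the dimensions of space and of the state together, and depth can reduce this cost.

The results have several limits. The upper bound uses Hölder regularity of the states, which is stronger than the Sobolev regularity assumed in [1]. Logarithmic gaps remain outside cases (a)–(c). We bound the error in the reaction operator and do not address training. Finally, diffusion and time integration can average out oscillations of $f$, so the optimal rate for the solution error may be faster.

## Appendix A. Convergence Results

We write $\|X\|_{\psi_2}=\inf\{\kappa>0:\mathbb E e^{X^2/\kappa^2}\le2\}$ and use two standard facts [21, Proposition 2.6.1 and Theorem 8.1.6].

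- (Hoeffding) A sum of independent centered variables bounded by $\theta_l$ has $\psi_2$ norm at most $C(\sum\theta_l^2)^{1/2}$.
- (Dudley) Suppose a continuous process satisfies $\|X_v-X_{v'}\|_{\psi_2}\le\kappa\operatorname{dist}(v,v')$ on a space of diameter at most $1$, with covering numbers $n(\eta)$. Then $\|\sup_{v,v'}|X_v-X_{v'}|\|_{\psi_2}\le C\kappa\big(1+\int_0^1\sqrt{\log n(\eta)}\,d\eta\big)$.

**Lemma A.1 (unbiased splines).** *Let $g$ be smooth on a compact interval $I$, let $V=\int_I|g''|$, and let $n\ge1$ be an integer. There is a random ReLU network $\tilde g$ with at most $5n$ neurons such that, on $I$,*

$$\mathbb E\tilde g=g,\qquad|\tilde g-g|\le|I|V/n^2,\qquad\operatorname{Lip}(\tilde g-g)\le2V/n.$$

*Proof.* Partition $I$ into at most $2n$ intervals $J$ with $|J|\le|I|/n$ and $V_J:=\int_J|g''|\le V/n$. On $J$, the function $g$ equals its chord minus $\int_J\Gamma_J(\cdot,b)g''(b)\,db$. Here the Dirichlet Green function $\Gamma_J(\cdot,b)$ is a hat function with height at most $|J|/4$ and Lipschitz constant at most $1$.

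If $V_J>0$, draw $b$ with density $|g''|/V_J$ and replace the integral by $V_J\operatorname{sgn}(g''(b))\Gamma_J(\cdot,b)$. The result is continuous, has at most $4n$ linear pieces, and has the three stated properties. ∎

The next lemma treats functions that oscillate in $r$ variables and vary slowly in $\nu$ others. The slow variables affect only the constants.

**Lemma A.2 (fast and slow variables).** *Let $N,q,\nu\ge1$ be integers, and put $b=r+\nu$ and $A=(r+3)b$. Let*

$$H(y,z)=\sum_{\xi\in\mathbb Z^r,\ N/2\le|\xi|_\infty\le2N}H_\xi(z)e^{i\xi\cdot y}$$

*be real and smooth, with $|\partial_z^\gamma H|\le1$ on $\mathbb R^r\times[-2,2]^\nu$ for $|\gamma|\le A$. There is a random shallow network $\tilde H$ with at most $CN^rq$ neurons such that*

$$\sup_{[-1,1]^{b}}|\tilde H-H|\le CN^{\frac{r-1}2}q^{-2},\qquad\Big\|\sup_{B\times[-1,1]^\nu}|\tilde H-H|\Big\|_{\psi_2}\le Cq^{-2}\sqrt{\log2q}$$

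*for every cube $B\subset[-1,1]^r$ of side $1/N$. The constants depend only on $r$ and $\nu$.*

*Proof.* Split the frequencies into $r$ classes according to the first coordinate at which $|\xi|_\infty$ is attained. By Parseval's identity, each part satisfies

$$\|\partial_y^\alpha\partial_z^\gamma H(\cdot,z)\|_{L^2([-\pi,\pi]^r)}\le CN^{|\alpha|},\qquad|\alpha|,|\gamma|\le A.\tag{A.1}$$

We use only (A.1), so it suffices to treat the part with $|\xi_1|=|\xi|_\infty$.

*Ridge decomposition.* Write $w=(y_2,\dots,y_r,z)$ and $H=\sum_{N/2\le|\omega|\le2N}h_\omega(w)e^{i\omega y_1}$. Let $\chi\in C_c^\infty((-2,2)^{b-1})$ equal $1$ on $[-1,1]^{b-1}$. Expand $\chi h_\omega$ in a Fourier series on the centered cube of side $4\pi N/|\omega|\in[2\pi,8\pi]$:

$$\chi h_\omega(w)=\sum_{l\in\mathbb Z^{b-1}}c_{\omega,l}\,e^{i\omega\,l\cdot w/(2N)}.$$

With these periods, all terms with the same $l$ have the same direction. On $[-1,1]^b$,

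$$H=\sum_lg_l\Big(y_1+\frac{l\cdot w}{2N}\Big),\qquad g_l(t)=\operatorname{Re}\sum_\omega c_{\omega,l}e^{i\omega t}.$$

For $l=(l',l'')\in\mathbb Z^{r-1}\times\mathbb Z^\nu$, put $\langle l\rangle=1+|l'|/N+|l''|$ and $a_l^2=\sum_\omega|c_{\omega,l}|^2$. Parseval's identity with (A.1), and comparison with an integral, give respectively

$$\sum_l\langle l\rangle^{2A}a_l^2\le C,\qquad\sum_l\langle l\rangle^{-b}\le CN^{r-1}.\tag{A.2}$$

The argument of $g_l$ ranges over an interval $I_l$ of length at most $C\langle l\rangle$. Moreover,

$$\|g_l\|_\infty\le CN^{1/2}a_l,\qquad\int_{I_l}|g_l''|\le C\langle l\rangle N^2a_l.$$

*Sampling.* Set $n_l=\lfloor Nq\langle l\rangle^{-b}\rfloor$, so that $\sum n_l\le CN^rq$. Discard the terms with $n_l=0$. Their sum is at most

$$CN^{1/2}\sum_{\langle l\rangle^b>Nq}\langle l\rangle^{-A}\le CN^{r-1/2}(Nq)^{-r-2}\le Cq^{-2}.$$

Apply Lemma A.1 independently to each remaining $g_l$, with $n=n_l$. Let $e_l$ be the resulting centered error, as a function of $v=(y,z)$. Put

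$$\theta_l=\langle l\rangle^{2b+2}a_l,\qquad\operatorname{dist}(v,v')=\min\{1,\ qN|y-y'|+q|z-z'|\}.$$

Lemma A.1 gives

$$|e_l(v)|\le Cq^{-2}\theta_l,\qquad|e_l(v)-e_l(v')|\le Cq^{-2}\theta_l\operatorname{dist}(v,v').$$

Since $2A\ge5b+4$, (A.2) yields $\sum\langle l\rangle^b\theta_l^2\le C$. Cauchy–Schwarz then gives $\sum\theta_l\le CN^{(r-1)/2}$, which proves the first estimate. Also $\sum\theta_l^2\le C$, and $B\times[-1,1]^\nu$ has covering numbers at most $(Cq/\eta)^b$. The inequalities of Hoeffding and Dudley prove the second estimate. ∎

We now decompose the reaction operator. Until the end of Proposition A.4, states satisfy $\|u\|_{C^k(\mathbb R^d)}\le1$, neurons may use point values of $u$, and "error" means the supremum over these states of the $L^2([0,1]^d)$ error.

Cut off $f$ outside $[-1,1]^r$ and extend it $2\pi$-periodically. A smooth Littlewood–Paley decomposition gives $f=\bar f+\sum_{j\ge0}f_j$. Here $\bar f$ is constant, $f_j$ has frequencies in $2^{j-1}\le|\xi|_\infty\le2^{j+1}$, and

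$$\|\partial^\alpha f_j\|_\infty\le C_\alpha2^{j(|\alpha|-s)}.\tag{A.3}$$

Let $I_n$ be piecewise tensor Lagrange interpolation of degree $\lceil k\rceil$, with equispaced nodes, on the dyadic cubes of side $2^{-n}$. Define

$$\mathcal F_{j,0}(u)=I_j(f_j(u)),\qquad\mathcal F_{j,i}(u)=(I_{j+i}-I_{j+i-1})(f_j(u))\quad(i\ge1).$$

Then $f(u)=\bar f+\sum_{j,i\ge0}\mathcal F_{j,i}(u)$.

**Lemma A.3 (one block).** *We have $\|\mathcal F_{j,i}(u)\|_\infty\le C2^{-js-ik}$. For each integer $q\ge1$, a shallow operator with at most $C2^{j(d+r)+id}q$ neurons approximates $\mathcal F_{j,i}$ with error at most*

$$C2^{-js-ik}q^{-2}\min\big\{2^{j(r-1)/2},\sqrt{\log2q}\big\}.$$

*Proof.* Put $N=2^j$. There are $M=2^{(i+j)d}\ge N$ cubes $Q$ of side $2^{-i-j}$. Let $x_Q$ be the lowest corner of $Q$. Let $X_Q$ consist of the nodes of $Q$ and, if $i\ge1$, those of its parent.

On $Q$, each Lagrange coefficient of $\mathcal F_{j,i}(u)$ has the form $\Lambda(f_j(u))$, where $\Lambda$ is a combination of evaluations on $X_Q$ with bounded coefficients. For $i\ge1$, $\Lambda$ annihilates polynomials of degree less than $k$. Let $\|g\|_*$ be the $C^k([-1,1]^d)$ norm of $X\mapsto g(x_Q+X/N)$. Taylor's theorem gives

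$$|\Lambda g|\le C2^{-ik}\|g\|_*.\tag{A.4}$$

*Local coordinates.* Consider the restrictions to $X_Q$ of functions $v\in C^k(\mathbb R^d;\mathbb R^r)$ with $v(x_Q)=0$, under the quotient norm. This space has bounded dimension $\nu\ge1$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Hence there are functions $v_1,\dots,v_\nu$, with $v_n(x_Q)=0$ and $\|v_n\|_{C^k}\le4$, such that every state satisfies

$$u=y+\sum_nz_nv_n\quad\text{on }X_Q.$$

Here $y=u(x_Q)\in[-1,1]^r$, and $z\in[-1,1]^\nu$ depends linearly on the values of $u$ on $X_Q$. The Lagrange coefficient is therefore

$$H(y,z)=\Lambda\Big[f_j\Big(y+\sum_nz_nv_n(\cdot)\Big)\Big].$$

Because $k\ge1$ and $v_n(x_Q)=0$, we have $\|Nv_n\|_*\le C$. By (A.3), each derivative of $Y\mapsto N^sf_j(y+Y/N)$ is bounded uniformly in $N$ and $y$. The chain rule and (A.4) give

$$|\partial_z^\gamma H|\le C_\gamma2^{-js-ik}\quad\text{on }\mathbb R^r\times[-2,2]^\nu.$$

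This proves the first assertion. Divide each component of each coefficient by $C2^{-js-ik}$ and apply Lemma A.2, independently on different cubes. This uses at most $CMN^rq$ neurons. The error bound with the factor $N^{(r-1)/2}$ holds for every outcome.

*Averaging in space.* Tile $[-1,1]^r$ by cubes $B$ of side $1/N$. Let $Z_Q(B)$ be the largest normalized coefficient error for $Q$ on $B\times[-1,1]^\nu$. Then $\|Z_Q(B)\|_{\psi_2}\le\kappa:=Cq^{-2}\sqrt{\log2q}$. For a fixed assignment $Q\mapsto B_Q$, independence and Markov's inequality give

$$\mathbb P\Big(\sum_QZ_Q(B_Q)^2>t\kappa^2M\Big)\le2^Me^{-tM}.$$

A state determines an assignment through $u(x_Q)\in B_Q$. Since $u$ is Lipschitz, the box assigned to one cube leaves only boundedly many choices for an adjacent cube. Following a spanning tree of the grid, at most $(2N)^rC^M\le C_1^M$ assignments occur.

For a large constant $t$, some outcome therefore satisfies $M^{-1}\sum_QZ_Q(B_Q)^2\le t\kappa^2$ for all of these assignments. Each cube has volume $1/M$, so this outcome has error at most $C2^{-js-ik}\kappa$. ∎

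**Proposition A.4.** *A shallow operator with $m$ neurons approximates $u\mapsto f(u)$ with error at most $CL_mm^{-\rho}$.*

*Proof.* It suffices to use $Cm$ neurons. The constant $\bar f$ needs one. Index the blocks by $a=2^{j(d+r)}$ and $b=2^{id}$. For real $q>0$, apply Lemma A.3 with $\lfloor q\rfloor$, or discard the block if $q<1$. This costs at most $Cabq$ neurons and gives error

$$Ca^{-\rho_1}b^{-\rho_2}\min\{1,q^{-\rho_3}\}.$$

Here $\rho_2=k/d$, and we may choose either

$$\rho_1=\frac s{d+r}\ \text{ with any }\rho_3\in(0,2),\qquad\text{or}\qquad\rho_1=\frac{s-(r-1)/2}{d+r}\ \text{ with }\rho_3=2.$$

In each of the cases (a)–(c), we can arrange that one exponent equals $\rho$ and the other two are at least some $\rho'>\rho$. Put $\bar\rho=(\rho+\rho')/2$, and choose $\eta>0$ with $(1-\eta)\bar\rho>\rho$ and $(1+\eta)\bar\rho<\rho'$.

If $\rho_3=\rho$, take $q=m(ab)^{-1-\eta}$. The total cost is at most $Cm\sum(ab)^{-\eta}\le Cm$. The total error is at most $Cm^{-\rho}\sum(ab)^{(1+\eta)\rho-\rho'}\le Cm^{-\rho}$.

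If $\rho_1=\rho$, discard the blocks with $a>m$, which contribute at most $Cm^{-\rho}$. For the others take $q=(m/a)^{1-\eta}b^{-1-\eta}$. The cost is at most $Cm\sum(a/m)^\eta b^{-\eta}\le Cm$. Since $\min\{1,q^{-\rho_3}\}\le q^{-\bar\rho}$, their error is at most

$$Cm^{-\rho}\sum_{a\le m,\ b}(a/m)^{(1-\eta)\bar\rho-\rho}\,b^{(1+\eta)\bar\rho-\rho'}\le Cm^{-\rho}.$$

The case $\rho_2=\rho$ is symmetric.

For general parameters and $n\ge2$, keep the $O(\log^2n)$ blocks with $ab\le n$ and take $q=\lfloor n/(ab)\rfloor$. The cost is $O(n\log^2n)$. By Lemma A.3, the error, including the discarded blocks, is $O(n^{-\rho}\log^{5/2}n)$. Choose $n\asymp m/\log^2m$ and use $\rho\le2$. ∎

It remains to obtain point values from the spectral coefficients. The projection $\Pi_P$ need not preserve Hölder balls, so we use a different reconstruction.

**Lemma A.5 (reconstruction).** *There is a linear map $R_P:C^k(\Omega)\to C^k(\mathbb R^d)$, depending on $u$ only through $\Pi_Pu$, such that*

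$$\|R_Pu\|_{C^k}\le C\|u\|_{C^k},\qquad\|R_Pu-u\|_{L^\infty(\Omega)}\le CP^{-k/d}\|u\|_{C^k}.$$

*Proof.* We work componentwise. By the uniform cone property, there are a finite smooth partition of unity $\{\chi_i\}$ on $\overline\Omega$ and truncated open cones $\Gamma_i$ in the unit ball, with $x+\Gamma_i\subset\Omega$ for $x\in\Omega\cap\operatorname{supp}\chi_i$. Choose $\kappa_i\in C_c^\infty(\Gamma_i)$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil k\rceil$. For $0<h\le1$ set

$$Sv(x)=\sum_i\chi_i(x)\int\kappa_i(y)v(x+hy)\,dy=:(v,\eta_x)_{L^2}.$$

The operator $S$ is uniformly bounded on $L^\infty(\Omega)$ and on $C^k(\Omega)$. Taylor's theorem and differentiation of the kernel give

$$\|u-Su\|_\infty\le Ch^k\|u\|_{C^k},\qquad\|Sv\|_{C^k}\le Ch^{-k}\|v\|_\infty.\tag{A.5}$$

Also $\eta_x\in C_c^\infty(\Omega\cap B(x,h))$ and $\|\nabla\eta_x\|_{L^2}\le Ch^{-1-d/2}$.

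Let $\psi\in C_c^\infty(-1,1)$ be even with $\psi(0)=1$. Write $\psi(\lambda)=\int g(t)\cos(t\lambda)\,dt$ with $g$ a Schwartz function. Put $\tau=\lambda_{P+1}^{-1/2}$, which is comparable to $P^{-1/d}$ by Weyl's law. Then $\tilde\eta_x:=\psi(\tau\sqrt{-\Delta})\eta_x$ belongs to $V_P$.

We use finite propagation speed, as in [23]. The function $(I-\cos(t\tau\sqrt{-\Delta}))\eta_x$ is supported in $B(x,h+\tau|t|)$ and has $L^2$ norm at most $\tau|t|\|\nabla\eta_x\|_{L^2}$. Thus, for $\tau\le h$,

$$\|\eta_x-\tilde\eta_x\|_{L^1}\le C\int|g(t)|\,(h+\tau|t|)^{d/2}\,\tau|t|\,h^{-1-d/2}\,dt\le C\tau/h.$$

Take $h=C_0\tau$, with $C_0\ge1$ so large that the right side is at most $1/2$. If this gives $h>1$, then $P$ is bounded and $R_P=0$ suffices.

Otherwise let $\tilde Sv(x)=(v,\tilde\eta_x)_{L^2}$, so that $\|S-\tilde S\|_{L^\infty\to L^\infty}\le1/2$. The operator $W=(I-S+\tilde S)^{-1}\tilde S$ depends only on the first $P$ coefficients, and

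$$u-Wu=(I-S+\tilde S)^{-1}(u-Su).$$

Hence $\|u-Wu\|_\infty\le Ch^k\|u\|_{C^k}$. By (A.5), the function $SWu=Su+S(Wu-u)$ satisfies both required bounds on $\Omega$. Define $R_Pu$ by applying Whitney's bounded linear extension operator [20, Chapter VI, Theorem 4] to $SWu$. ∎

*Proof of Theorem 3.1.* Let $C_1\ge1$ bound the norm of $R_P$. Proposition A.4, applied to a normalization of $f(C_1\cdot)$, gives an operator $\mathcal N_0$ approximating $v\mapsto f(C_1v)$. Set

$$\mathcal N(u)=\Pi_P\big[\mathcal N_0(R_Pu/C_1)|_\Omega\big].$$

Its preactivations are affine in the first $P$ coefficients of $u$, so $\mathcal N\in\Sigma_{P,m}$. It differs from $\Pi_Pf(R_Pu)$ by at most $CL_mm^{-\rho}$. Since $f$ is Lipschitz, $\|f(R_Pu)-f(u)\|_{L^2}\le CP^{-k/d}$. ∎

## Appendix B. Lower Bound Analysis

Put $\bar d=d+r$, and use the convention $\widehat T(\zeta)=\int T(v)e^{-i\zeta\cdot v}dv$. We first build a local filter that removes $m$ ridge directions and changes most high frequencies very little.

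**Lemma B.1 (annihilating filter).** *Let $\theta_1,\dots,\theta_m\in\mathbb R^{\bar d+1}$, and let $n\ge1$ be an integer. There is a distribution $\mu$, supported in $\{|v|\le1/4\}$, with the following properties.*

1. *For all $j$, all continuous $g$ and all $T\in C_c^\infty$, we have $\int g(\theta_j\cdot v)\,(\mu*T)(v)\,dv=0$.*
2. *We have $\widehat\mu(\zeta)=A(|\zeta|)\big(1-\gamma(\zeta/|\zeta|)\big)$, where $0\le A\le1$, $0\le\gamma\le1$, and*

$$1-A(t)\le\frac{144n}t,\qquad\int_{S^{\bar d}}\gamma\le\frac{Cm}{n^{\bar d}}.$$

*Proof.* Give the real homogeneous polynomials of degree $n$ the $L^2$ inner product of the uniform probability measure on $S^{\bar d}$. This space has dimension $M=\binom{n+\bar d}{\bar d}\ge cn^{\bar d}$. By rotation invariance, every orthonormal basis satisfies $\sum_ip_i(\zeta)^2=M|\zeta|^{2n}$.

Choose the basis so that, for some $m'\le m$, all $p_i$ with $i>m'$ vanish at every $\theta_j$. Set

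$$\gamma=\frac1M\sum_{i\le m'}p_i^2,\qquad Q=\frac1M\sum_{i>m'}p_i^2.$$

On the sphere, $Q=1-\gamma$, $0\le\gamma\le1$, and $\gamma$ has mean $m'/M$. Since $Q(\theta_j)=0$, the operator $Q(\partial)$ annihilates $g(\theta_j\cdot v)$ in the sense of distributions.

Next define

$$A(t)=\frac1Z\int_0^{t/(16n)}\tau^{2n-1}\Big(\frac{\sin\tau}\tau\Big)^{4n}d\tau,$$

where $Z$ is the same integral over $(0,\infty)$. Integrating over $[1,2]$ shows that $Z\ge3^{-4n}$. Therefore

$$1-A(t)\le\min\{1,(144n/t)^{2n}\}\le144n/t.$$

The function $A$ is even and entire, vanishes to order $2n$ at $0$, and satisfies $|A(z)|\le C_n(1+|z|)^{2n}e^{|\operatorname{Im}z|/4}$. For complex $\zeta$ we have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. Hence $A(|\zeta|)/|\zeta|^{2n}$ extends to an entire function bounded by a polynomial in $|\zeta|$ times $e^{|\operatorname{Im}\zeta|/4}$.

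By the Paley–Wiener–Schwartz theorem [22, Theorem 7.3.1], such a function is the Fourier transform of a distribution $\mu_0$ supported in $\{|v|\le1/4\}$. Take $\mu=(-1)^nQ(\partial)\mu_0$. Property 2 is immediate, and property 1 follows by integration by parts. ∎

Let $\varphi_0,\dots,\varphi_d\in C^\infty(\Omega)\cap L^2(\Omega)$ be scalar functions such that, at some $x_0\in\Omega$,

$$\varphi_0>0,\qquad\varphi_1=\dots=\varphi_d=0,\qquad\det(\nabla\varphi_1,\dots,\nabla\varphi_d)\ne0.\tag{B.1}$$

For $u_*\in L^2$ and $\beta=(a,b)\in\mathbb R^r\times\mathbb R^d$, define

$$u_\beta=u_*+\varphi_0\,a+e_1\sum_{i=1}^db_i\varphi_i.$$

**Proposition B.2.** *Fix such functions and $R>0$. There are constants $c,C_*>0$ with the following property. Let*

$$f(u)=e_1\sum_{j\ge0}c_j\cos(2^jp(u)),\qquad0\le c_j\le2^{-js},$$

*and suppose that $c_{j_0}=N^{-s}$ for some $N=2^{j_0}\ge C_*m^{1/\bar d}$. Then, whenever $\|u_*\|_{L^2}\le R$ and $\mathcal N\in\Sigma_m$,*

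$$\int_{|\beta|\le1}\|\mathcal N(u_\beta)-f(u_\beta)\|_{L^2}^2\,d\beta\ge cN^{-2s}.$$

*Proof.* Put $w=(\varphi_1,\dots,\varphi_d)/\varphi_0$. Choose a small ball $\omega$ about $x_0$ on which $\varphi_0$ lies between two positive constants, $|w|\le1$, and $w$ is injective with $|\det\nabla w|\ge c$. By Chebyshev's inequality, $|u_*|\le C$ on a set $\omega'\subset\omega$ of measure at least $|\omega|/2$. All estimates below are uniform in $x\in\omega'$.

*Step 1: homogenization.* Write $v=(t,a,b)\in\mathbb R^{\bar d+1}$. Let $U$ and $U'$ be the balls of radii $1$ and $1/2$ about $(2,0,0)$. On $U$ we have $1\le t\le3$ and $|\beta/t|\le1$. Define

$$F_x(v)=t\,e_1\cdot f(u_{\beta/t}(x)),\qquad G_x(v)=t\,e_1\cdot\mathcal N(u_{\beta/t})(x).$$

By positive homogeneity of $\sigma$,

$$G_x(v)=\sum_{j=1}^m\big(e_1\cdot\psi_j(x)\big)\,\sigma(\theta_j\cdot v),$$

where the directions $\theta_j$ **do not depend on $x$**. Let $\mu$ be the filter of Lemma B.1 for these directions, with $n$ to be chosen. After the change of variables $\beta\mapsto\beta/t$, it suffices to prove

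$$\int_{\omega'}\|F_x-G_x\|_{L^2(U)}^2\,dx\ge cN^{-2s}.\tag{B.2}$$

*Step 2: test functions that survive the filter.* Put $y=a+(w(x)\cdot b)e_1$ and

$$\Psi_x(v)=p(u_{\beta/t}(x))=p\big(u_*(x)+\varphi_0(x)y/t\big).$$

Fix a nonzero smooth bump $\chi\ge0$ and set

$$T_x(v)=\chi(t-2)\prod_{i=1}^r\chi(y_i)\prod_{i=1}^d\chi(b_i)\;e^{iN\Psi_x(v)}.$$

We take the support of $\chi$ so close to $0$ that $T_x$ is supported within distance $1/4$ of $(2,0,0)$. Then $\mu*T_x$ is supported in $U'$, and $\|\mu*T_x\|_{L^2}\le\|T_x\|_{L^2}\le C$. We claim that

$$\int_{\omega'}\|T_x-\mu*T_x\|_{L^2}^2\,dx\le C\Big(\frac nN+\frac m{n^{\bar d}}\Big).\tag{B.3}$$

Let $\zeta=(\zeta_0,\xi,\eta)$ be dual to $(t,a,b)$. The change of variables to $(t,y,b)$ preserves volume, and

$$\zeta\cdot v=\zeta_0t+\xi\cdot y+(\eta-\xi_1w(x))\cdot b.$$

For fixed $t$, the integral defining $\widehat T_x(\zeta)$ factors into one-dimensional integrals.

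- The $b_i$ integral equals $\widehat\chi(\eta_i-\xi_1w_i(x))$.
- For $i\ge2$, the $y_i$ integral is $O(N^{-1/2})$ by van der Corput's lemma, because its phase has second derivative $2N\varphi_0(x)^2/t^2$.
- The $y_1$ integral has modulus $|\widehat\chi(\xi_1-N\varphi_0(x)/t)|$, whose integral over $t\in[1,3]$ is $O(N^{-1})$.

Consequently,

$$|\widehat T_x(\zeta)|\le CN^{-(r+1)/2}\prod_{i=1}^d|\widehat\chi(\eta_i-\xi_1w_i(x))|.$$

Squaring and changing variables from $x$ to $w(x)$ gives

$$\int_{\omega'}|\widehat T_x(\zeta)|^2dx\le CN^{-r-1}|\xi_1|^{-d}.\tag{B.4}$$

On the support of $T_x$ we have $\partial_{a_1}\Psi_x=\varphi_0(x)/t\ge2c'$ and $|\nabla\Psi_x|\le C'/2$, for suitable constants $c',C'$. Let

$$\mathcal Z=\{\zeta:\ |\xi_1|\ge c'N,\ |\zeta|\le C'N\}.$$

Outside $\mathcal Z$, we have $|N\nabla\Psi_x-\zeta|\ge c(N+|\zeta|)$. Repeated integration by parts gives $|\widehat T_x(\zeta)|\le C(N+|\zeta|)^{-\bar d-2}$ there, so $\int_{\mathcal Z^c}|\widehat T_x|^2\le C/N$.

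On $\mathcal Z$, the right side of (B.4) is at most $CN^{-\bar d-1}$, and

$$|1-\widehat\mu(\zeta)|^2\le1-\widehat\mu(\zeta)\le Cn/N+\gamma(\zeta/|\zeta|).$$

Plancherel's theorem and polar coordinates now give (B.3).

*Step 3: isolating the frequency $N$.* Let $e$ be the unit vector in the $a_1$ direction, put $h=1/(N\varphi_0(x))$, and define

$$\mathcal Dg(v)=2g(v)-g(v+he)-g(v-he).$$

Fix an integer $J>s/2$. For large $C_*$ we have $Jh\le1/2$. Since $\Psi_x(v+he)=\Psi_x(v)+1/(Nt)$, on $U'$ we have

$$\mathcal D^JF_x=t\sum_jc_j\Big(2\sin\frac{2^j}{2Nt}\Big)^{2J}\cos(2^j\Psi_x).$$

The amplitudes in this series sum to at most

$$C\sum_j2^{-js}\min\{1,2^j/N\}^{2J}\le CN^{-s}.\tag{B.5}$$

In particular, $|\mathcal D^JF_x|\le CN^{-s}$ on $U'$.

Expand the cosines into exponentials and integrate against $T_x$. The term containing $e^{-iN\Psi_x}$ contributes

$$\frac{N^{-s}}2\int t\Big(2\sin\frac1{2t}\Big)^{2J}|T_x|\,dv=\kappa N^{-s},$$

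where $\kappa>0$ does not depend on $x$ or $N$. Every other term has phase $(N\pm2^j)\Psi_x$ with $|N\pm2^j|\ge N/2$. One integration by parts in $y_1$, together with (B.5), bounds their total by $CN^{-s-1}$. For large $C_*$ it follows that

$$\Big|\int(\mathcal D^JF_x)\,T_x\Big|\ge\frac\kappa2N^{-s}.$$

*Step 4: conclusion.* The function $\mathcal D^JG_x$ is a sum of ridge functions with directions $\theta_j$, so its integral against $\mu*T_x$ vanishes. Therefore

$$\int(\mathcal D^JF_x)\,T_x=\int\mathcal D^J(F_x-G_x)\,(\mu*T_x)+\int(\mathcal D^JF_x)\,(T_x-\mu*T_x).$$

By Cauchy–Schwarz and Step 3,

$$\frac\kappa2N^{-s}\le C\|F_x-G_x\|_{L^2(U)}+CN^{-s}\|T_x-\mu*T_x\|_{L^2}.$$

Square this inequality, integrate over $\omega'$, and apply (B.3):

$$cN^{-2s}\le\int_{\omega'}\|F_x-G_x\|^2_{L^2(U)}\,dx+CN^{-2s}\Big(\frac nN+\frac m{n^{\bar d}}\Big).$$

Take $n=\lceil(m/\epsilon)^{1/\bar d}\rceil$, and take $C_*$ so large that $n/N\le\epsilon$. For a small constant $\epsilon$, the last term is absorbed into the left side. This proves (B.2). ∎

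An affine operator added to $\mathcal N$ contributes a linear function to $G_x$, and $\mathcal D$ annihilates it. This proves the last assertion of Remark 3.3.

*Proof of Theorem 3.2(i).* Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$. Set $u_*=0$, $\varphi_0=\epsilon\chi$ and $\varphi_i=\epsilon\chi\,(x-x_0)_i$. Then (B.1) holds. For a small fixed $\epsilon$, we have $u_\beta\in K_0$ whenever $|\beta|\le1$.

Let $N$ be the least power of two exceeding $C_*(m+1)^{1/\bar d}$. Take

$$f(u)=cN^{-s}\big(\cos(Np(u))-1\big)e_1,$$

smoothly cut off outside the unit ball. Then $f(0)=0$, and $\|f\|_{C^s}\le1$ for small $c$. The constant term can be absorbed by one extra neuron. Proposition B.2, applied with $m+1$ neurons, gives the claim. ∎

*Proof of Theorem 3.2(ii).* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on a ball $\omega$. Choose $\epsilon>0$ so that $\|y\chi\|_{C^k}\le1/2$ for $|y|\le\epsilon$. Since $f$ is not affine near $0$, there are $|y_0|<\epsilon$, a unit vector $e$ and an index $l$ such that the $l$-th component $g(\tau)$ of $f(y_0+\tau e)$ has $g''(0)\ne0$. Moving $y_0$ slightly along $e$, we also have $g'(0)\ne0$.

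Let $V\subset L^2$ have dimension at most $n$, where $n\ge1$. Place $2n$ disjoint balls of radius $h\asymp n^{-1/d}$ in $\omega$. On them put translates $b_i$ of a smooth bump of height $ch^k$. For small $c$, every state

$$u_z=y_0\chi+e\sum_iz_ib_i,\qquad z\in\{0,1\}^{2n},$$

lies in $K_0$. Moreover $f(u_z)=f(y_0\chi)+\sum_iz_id_i$, where the $d_i$ have disjoint supports and equal $L^2$ norms, at least $c_fh^{k+d/2}$. Averaging over $z$ and using Bessel's inequality,

$$\mathbb E\operatorname{dist}(f(u_z),V)^2\ge\frac14\sum_i\operatorname{dist}(d_i,V)^2\ge\frac n4\|d_1\|_{L^2}^2\ge c_fn^{-2k/d}.$$

Taking $V$ to be the range of $\Pi_P$ gives the bound on $\delta_P(f)$. Taking $V=\operatorname{span}\{\psi_j\}$ gives the bound $c_fm^{-k/d}$.

Finally, the average over $\omega$ of the $l$-th component of $\mathcal N((y_0+\tau e)\chi)$ is piecewise affine in $\tau$, with at most $m$ breakpoints. The corresponding average for $f$ is $g(\tau)$. Fix an interval about $0$ on which $|g''|\ge c_f$ and these states lie in $K_0$. The first average is affine on a subinterval of length at least $c_f/m$. A second difference on that subinterval shows that the error is at least $c_fm^{-2}$. ∎

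*Proof of Theorem 3.4.* For $f_s$, Proposition B.2 applies with the least power of two $N\ge C_*m^{1/\bar d}$. The states used for Theorem 3.2(i) then give the bound on $K_0$.

For the Gaussian bound, fix $x_0\in\Omega$. If $g\in C_c^\infty(\Omega)$, then $\Delta^n\Pi_Pg=\Pi_P\Delta^ng\to\Delta^ng$ in $L^2$ for every $n$. By interior elliptic regularity, $\Pi_Pg$ and its gradient converge locally uniformly. The pairs $(\varphi(x_0),\nabla\varphi(x_0))$ with $\varphi\in\bigcup_PV_P$ therefore form a dense subspace of $\mathbb R^{d+1}$, and hence all of it. So we can choose $\varphi_0,\dots,\varphi_d$ satisfying (B.1) in some $V_{P_0}$.

The functions $\varphi_0a+e_1\sum b_i\varphi_i$ form a $\bar d$-dimensional subspace of the range of $\Pi_{P_0}$. On that range, $\Pi_{P_0}u$ is a nondegenerate Gaussian. Decomposing it orthogonally with respect to its inverse covariance gives

$$u=u_*+\varphi_0a+e_1\sum_ib_i\varphi_i,$$

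where $\beta=(a,b)$ is a nondegenerate Gaussian vector independent of $u_*$. The density of $\beta$ is bounded below on the unit ball, and $\mathbb P(\|u_*\|_{L^2}\le R)\ge1/2$ for some $R$. Conditioning on $u_*$ and applying Proposition B.2 completes the proof. ∎
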